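# A Short Proof of Global and Superlinear Convergence of a Feasible SQP Method for General Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained convergence proof for the feasible SQP method of Ren, Duan, Zhu and Luo. With continuously differentiable data, linear independence of the constraint gradients, bounded iterates, and bounded auxiliary directions satisfying the first-order feasible condition uniformly, every accumulation point is a KKT point. With twice continuously differentiable data, second-order sufficiency and strict complementarity at one accumulation point, and the usual projected condition on the Hessian approximations, the whole sequence converges superlinearly. The simplification comes from estimating the error of the QP step first and deducing from it both the unit step and the convergence of the sequence. A sign misprint in the original penalty function is corrected, and the tacit bound on the auxiliary directions is made explicit.

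**Key words:** General constrained optimization, feasible SQP method, Maratos effect, global convergence, superlinear convergence

## INTRODUCTION

Feasible Sequential Quadratic Programming (SQP) methods modify the QP direction so that all iterates satisfy the inequality constraints (Panier and Tits, 1987, 1993; Zhu and Jian, 2005). Equality constraints can be included by the device of Mayne and Polak (1976), which relaxes them to inequalities and penalizes the slack (Lawrence and Tits, 1996; Jian *et al.*, 2005). Ren *et al.* (2007) proposed a method of this kind with one QP per iteration and stated its global and superlinear convergence.

Their analysis of the rate follows the customary order, and each stage rests on another paper. Convergence of the whole sequence is taken from Panier and Tits (1987), acceptance of the unit step from the proof of Theorem 4.2 of Jian *et al.* (2005), and the rate from Theorem 5.2 of Facchinei and Lucidi (1995).

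Here this order is reversed. Along any subsequence tending to the solution, one injective linear map shows that the QP step is superlinear. The unit step then follows by comparing the merit values at the current and trial points with the value at the solution, a calculation in which the Hessian approximation does not appear. The resulting contraction makes the whole sequence converge. Thus we need no theorem on isolated KKT points, no separate argument for convergence of the sequence, and no external rate theorem. The original assumption that the Hessian approximations converge is also dropped. In the global part, a single lemma shows both that the searches terminate and that their steps do not collapse. Beyond elementary calculus and linear algebra, we use only the KKT conditions of a strictly convex QP.

The underlying ideas have precedents. Lemma 3 is the sufficiency argument for the condition of Boggs *et al.* (1982), run along a subsequence. The principle that superlinear steps pass a line search was used for differentiable merit functions by Powell and Yuan (1986), Facchinei (1995) and Facchinei and Lucidi (1995), which are the closest antecedents of Lemma 4. See also Bonnans (1989) for unit steps with exact penalties and Lee and Wright (2026) for proximal Newton methods. The continuity argument in Theorem 1 and the capture argument in Theorem 2 are of standard types (Polak, 1971; Bertsekas, 1999). Our contribution is to arrange these ideas into a short, complete proof for this method.

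## DESCRIPTION OF ALGORITHM

Let $L=\{1,\dots,m\}$ be the disjoint union of $L_1$ and $L_2$. The problem is

$$\min\{f_0(x): x\in\mathbb R^n,\ f_j(x)\le0\ (j\in L_1),\ f_j(x)=0\ (j\in L_2)\}.\tag{1}$$

For $c>0$, the auxiliary problem is

$$\min_{x\in R_+}F_c(x),\qquad F_c=f_0-c\sum_{j\in L_2}f_j,\qquad R_+=\{x: f_j(x)\le0,\ j\in L\}.\tag{2}$$

The minus sign is discussed in Remark 1. Write $g_j=\nabla f_j$ and $I(x)=\{j\in L:f_j(x)=0\}$. Let $e\in\mathbb R^m$ be the vector of ones and $\chi\in\mathbb R^m$ the indicator vector of $L_2$. We always assume:

**H 1:** $R_+\neq\emptyset$, and $f_0,\dots,f_m$ are continuously differentiable.

**H 2:** For each $x\in R_+$, the vectors $g_j(x)$, $j\in I(x)\cup L_2$, are linearly independent.

Let $N(x)$ have columns $g_j(x)$, $j\in L$. Let $D(x)$ be diagonal, with $D_j(x)=f_j(x)^2$ for $j\in L_1$ and $D_j(x)=0$ for $j\in L_2$. Put

$$M=N^TN+D,\qquad Q=M^{-1}N^T,\qquad \pi=-Qg_0 .$$

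If $x\in R_+$ and $w^TM(x)w=0$, then $w$ vanishes outside $I(x)\cup L_2$ and $N(x)w=0$, so $w=0$ by H 2. Hence $M^{-1}$, $Q$ and $\pi$ are defined and continuous on $R_+$. Since $N^TQ^T=(M-D)M^{-1}$,

$$g_j(x)^TQ(x)^Tv=v_j-D_j(x)\,\big(M(x)^{-1}v\big)_j\qquad(v\in\mathbb R^m).\tag{3}$$

**Lemma 1:** Let $x\in R_+$ and $c>|\pi_j(x)|$ for all $j\in L_2$. Suppose that $u\ge0$, $\nabla F_c(x)+N(x)u=0$ and $u_jf_j(x)=0$ for all $j\in L$. Then $u_j>0$ for $j\in L_2$, and $x$ is a KKT point of (1) with multiplier $\mu=u-c\chi$.

**Proof:** At $x$ we have $g_0+N\mu=0$ and $D\mu=0$. So $M\mu=-N^Tg_0$, that is, $\mu=\pi(x)$. For $j\in L_2$ this gives $u_j=c+\pi_j(x)>0$, whence $f_j(x)=0$. For $j\in L_1$ we have $\mu_j=u_j\ge0$ and $\mu_jf_j(x)=0$. ∎

The method of Ren *et al.* (2007) is the following.

**Algorithm A:**

**Step 0:** Take $x^1\in R_+$, a compact set $\Sigma$ of symmetric positive definite matrices, and $B_1\in\Sigma$. Take $\varepsilon,\nu,\theta\in(0,1)$, $\alpha\in(0,\frac12)$, $\delta>2$, $\tau\in(2,3)$ and $\varepsilon',c_0>0$. Set $k=1$.

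**Step 1:** Put $t_k=c_0+\max_{j\in L_2}|\pi_j(x^k)|$, an empty maximum being $0$. Set $c_k=c_{k-1}$ if $c_{k-1}\ge t_k$, and $c_k=\max\{t_k,c_{k-1}+\varepsilon'\}$ otherwise.

**Step 2:** Let $d_0^k$ be the solution, and $u^k$ a multiplier, of

$$\min_d\ \nabla F_{c_k}(x^k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad f_j(x^k)+g_j(x^k)^Td\le0,\ j\in L.\tag{4}$$

Stop if $d_0^k=0$. Otherwise let $E_k$ be the set of constraints of (4) active at $d_0^k$, and put $\rho_k=-\nabla F_{c_k}(x^k)^Td_0^k$.

**Step 3:** Put $\tilde f_j^k=f_j(x^k+d_0^k)$ for $j\in E_k$, $\tilde f_j^k=0$ for $j\notin E_k$, and

$$d^k=d_0^k-Q(x^k)^T\big(\|d_0^k\|^\tau e+\tilde f^k\big).\tag{5}$$

If $\rho_k<\max\{\|d_0^k\|^\delta,\|d^k\|^\delta\}$, go to Step 5.

**Step 4:** Among those $\lambda=1,\frac12,\frac14,\dots$ with $\lambda\ge\varepsilon$, look for the first such that

$$F_{c_k}(x^k+\lambda d^k)\le F_{c_k}(x^k)-\alpha\lambda\rho_k,\qquad f_j(x^k+\lambda d^k)\le0,\ j\in L.\tag{6}$$

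If there is one, call it $\lambda_k$, set $x^{k+1}=x^k+\lambda_kd^k$ and go to Step 7.

**Step 5:** Choose $s^k$ satisfying the first-order feasible condition $g_j(x^k)^Ts^k<0$, $j\in I(x^k)$. Let $\beta_k$ be the first $\beta=1,\frac12,\frac14,\dots$ with

$$\nabla F_{c_k}(x^k)^T\big((1-\beta)d_0^k+\beta s^k\big)\le-\theta\rho_k,\tag{7}$$

and put $q^k=\rho_k\big((1-\beta_k)d_0^k+\beta_ks^k\big)$.

**Step 6:** Let $\lambda_k$ be the first $\lambda=1,\frac12,\frac14,\dots$ with

$$F_{c_k}(x^k+\lambda q^k)\le F_{c_k}(x^k)+\nu\lambda\nabla F_{c_k}(x^k)^Tq^k,\qquad f_j(x^k+\lambda q^k)\le0,\ j\in L,\tag{8}$$

and set $x^{k+1}=x^k+\lambda_kq^k$.

**Step 7:** Choose $B_{k+1}\in\Sigma$, increase $k$ by one and return to Step 1.

By (3), $s^k=-\|d_0^k\|Q(x^k)^Te$ is always admissible in Step 5. This is the choice suggested by Ren *et al.* (2007).

## GLOBAL CONVERGENCE OF ALGORITHM

Problem (4) is strictly convex and $d=0$ is feasible for it. So it has a unique solution, and

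$$\nabla F_{c_k}(x^k)+B_kd_0^k+N(x^k)u^k=0,\qquad u^k\ge0,\qquad u_j^k\big(f_j(x^k)+g_j(x^k)^Td_0^k\big)=0.\tag{9}$$

Let $a>0$ be a lower bound for the eigenvalues of the matrices in $\Sigma$. Multiplying the first equation by $d_0^k$ gives

$$\rho_k=(d_0^k)^TB_kd_0^k-\sum_{j\in L}u_j^kf_j(x^k)\ge a\|d_0^k\|^2.\tag{10}$$

In the next lemma, (7) and (8) are read with the index $k$ removed.

**Lemma 2:** Let $x\in R_+$ and $\rho=-\nabla F_c(x)^Td_0>0$, and let $g_j(x)^Td_0\le0$ and $g_j(x)^Ts<0$ for $j\in I(x)$.

1. Inequality (7) holds strictly for all small $\beta>0$.
2. If $\beta\in(0,1]$ satisfies (7) and $q=\rho((1-\beta)d_0+\beta s)$, then all inequalities in (8) hold strictly for all small $\lambda>0$.

**Proof:** At $\beta=0$, the left side of (7) is $-\rho<-\theta\rho$. This proves (1). In (2), we have $\nabla F_c(x)^Tq\le-\theta\rho^2<0$ and $g_j(x)^Tq<0$ for $j\in I(x)$, while $f_j(x)<0$ for the other $j$. The claim follows from differentiability and $\nu<1$. ∎

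By (4) and (10), Lemma 2 applies at every iteration that reaches Step 5, so the algorithm is well defined. Moreover,

$$F_{c_k}(x^k)-F_{c_k}(x^{k+1})\ge\begin{cases}\alpha\varepsilon\rho_k&\text{if Step 4 gives }x^{k+1},\\ \nu\theta\lambda_k\rho_k^2&\text{if Step 6 gives }x^{k+1}.\end{cases}\tag{11}$$

**H 3:** The sequences $\{x^k\}$ and $\{s^k\}$ are bounded. If $x^k\to\bar x$ and $d_0^k\to\bar d\ne0$ along a subsequence of iterations that reach Step 5, then along it $\limsup g_j(x^k)^Ts^k<0$ for all $j\in I(\bar x)$.

The last requirement is the strengthened first-order feasible condition of the original paper. For $s^k=-\|d_0^k\|Q(x^k)^Te$, H 3 reduces to boundedness of $\{x^k\}$. Indeed, $d_0^k$ is then bounded (see the proof below), $Q$ is continuous, and $g_j(x^k)^Ts^k\to-\|\bar d\|$ by (3).

**Theorem 1:** Under H 1–H 3, Algorithm A either stops at a KKT point of (1), or generates an infinite sequence all of whose accumulation points are KKT points of (1).

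In the second case, $c_k$ is eventually a constant $c$, and $d_0^k\to0$. Along any subsequence with $x^k\to x^*$, we have $E_k\subseteq I(x^*)$ eventually and $u^k\to u^*=\mu^*+c\chi$. Here $\mu^*$ is the multiplier of (1) at $x^*$, and $u_j^*>0$ for $j\in L_2$.

**Proof:** If $d_0^k=0$, apply Lemma 1 to (9), using $c_k\ge t_k$.

Suppose the sequence is infinite. As $\pi$ is continuous on the closed set $R_+$, $\{t_k\}$ is bounded. The parameter changes only when $c_{k-1}<t_k$, and then grows by at least $\varepsilon'$. So $c_k=c\ge t_k$ for all large $k$, and we write $F=F_c$. The values $F(x^k)$ are bounded and eventually decreasing, so the left side of (11) tends to $0$. Also, (10) gives $a\|d_0^k\|\le\|\nabla F(x^k)\|$, so $\{d_0^k\}$ is bounded.

We claim that $\rho_k\to0$. Otherwise $\rho_k\to\bar\rho>0$ along a subsequence, and by (11) its late iterations all use Step 6. Refine it so that $(x^k,d_0^k,s^k)\to(\bar x,\bar d,\bar s)$. Then $\bar\rho=-\nabla F(\bar x)^T\bar d$, so $\bar d\ne0$. By the constraints of (4) and by H 3, this limit satisfies the hypotheses of Lemma 2.

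Strict inequalities at the limit persist for large $k$. Hence, by Lemma 2(1), one fixed power of $\frac12$ satisfies (7) for all large $k$. So $\beta_k$ takes finitely many values, and we may assume it constant. This constant satisfies (7) at the limit, and $q^k$ converges to the corresponding vector $q$. By Lemma 2(2), one fixed power $\bar\lambda$ of $\frac12$ satisfies (8) for all large $k$. Thus $\lambda_k\ge\bar\lambda$, and the right side of (11) stays away from $0$. This contradiction proves the claim, and (10) gives $d_0^k\to0$.

Now let $x^k\to x^*$ along a subsequence. If $j\notin I(x^*)$, then $f_j(x^k)+g_j(x^k)^Td_0^k\to f_j(x^*)<0$, so eventually $j\notin E_k$ and $u_j^k=0$. The remaining columns of $N(x^k)$ converge to linearly independent vectors, so (9) shows that $u^k$ converges, say to $u^*$. Pass to the limit in (9) and apply Lemma 1, noting that $c\ge c_0+|\pi_j(x^*)|$ for $j\in L_2$. ∎

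**Remark 1:** Ren *et al.* (2007) print a plus sign in $F_c$, although their Lemma 1 requires the minus sign. With the plus sign, the computation in our Lemma 1 gives $u_j=\pi_j(x)-c<0$ for $j\in L_2$, contradicting $u\ge0$. The proof above then shows that, if $L_2\neq\emptyset$, the algorithm can neither stop nor generate an infinite sequence satisfying H 3. So the printed version is vacuous when equality constraints are present, and (2) is the intended definition.

**Remark 2:** The original paper uses boundedness of $\{s^k\}$ tacitly, when it asserts that $\{q^k\}$ is bounded. This hypothesis cannot be omitted. In $\mathbb R^2$, take $f_0=\frac12\|x\|^2$, the single inequality constraint $f_1\equiv-1$, $B_k$ the identity, and $\|x^1\|=6$. Then $d^k=d_0^k=-x^k$, and Step 5 is used whenever $\|x^k\|>1$. Choose $s^k=-x^k+2^kJx^k$, where $J$ is a rotation through a right angle. Then $\beta_k=1$, and (8) forces $\lambda_k\rho_k\le2\cdot4^{-k}$. Hence $\|x^{k+1}\|\ge(1-2\cdot4^{-k})\|x^k\|$, and by induction $2\le\|x^k\|\le6$ for all $k$. The only KKT point is $0$.

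## THE RATE OF CONVERGENCE

Assume from now on that the sequence is infinite. Fix an accumulation point $x^*$, and let $c$, $F=F_c$, $\mu^*$ and $u^*$ be as in Theorem 1 and its proof. Put $I_*=I(x^*)$, which contains $L_2$, and

$$h=(f_j)_{j\in I_*},\qquad u=(u_j^*)_{j\in I_*},\qquad \ell=F+u^Th=f_0+\sum_{j\in L}\mu_j^*f_j .$$

Then $h(x^*)=0$ and $\nabla\ell(x^*)=0$. Let $A_k$ and $A_*$ have the columns $g_j$, $j\in I_*$, evaluated at $x^k$ and $x^*$. Let $P_k$ and $P_*$ be the orthogonal projections onto $\ker A_k^T$ and $\ker A_*^T$.

**H 4:** The functions $f_0,\dots,f_m$ are twice continuously differentiable near $x^*$. Strict complementarity holds: $\mu_j^*>0$ for $j\in I_*\cap L_1$. The matrix $W=\nabla^2\ell(x^*)$ is positive definite on $\ker A_*^T$.

**H 5:** Along every subsequence with $x^k\to x^*$,

$$\Big\|P_k\Big(B_k-\nabla^2F(x^k)-\sum_{j\in I_*}u_j^k\nabla^2f_j(x^k)\Big)d_0^k\Big\|=o(\|d_0^k\|).$$

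By Theorem 1, H 5 is equivalent to $P_k(B_k-W)d_0^k=o(\|d_0^k\|)$ along such subsequences. The original hypotheses impose H 5 on the whole sequence and also require $B_k\to B_*$.

In Lemmas 3 and 4 we assume H 1–H 5 and fix **any** subsequence with $x^k\to x^*$. All limits are taken along it, and $k$ is large. We abbreviate

$$x=x^k,\qquad d=d_0^k\neq0,\qquad \rho=\rho_k,\qquad r=x-x^*.$$

By Theorem 1 and H 4, $d\to0$ and every component of $u$ is positive. Thus $u_j^k>0$ for $j\in I_*$, so $E_k=I_*$. Since $P_kA_k=0$, (9) yields

$$h(x)+A_k^Td=0,\qquad P_k\big(\nabla\ell(x)+B_kd\big)=0.\tag{12}$$

**Lemma 3:** $r+d=o(\|d\|)$ and $\|r\|/\|d\|\to1$.

**Proof:** Substitute $h(x)=A_*^Tr+o(\|r\|)$, $\nabla\ell(x)=Wr+o(\|r\|)$ and H 5 into (12). As $A_k\to A_*$ and, by H 2, $P_k\to P_*$, we obtain

$$A_*^T(r+d)=o(\|r\|+\|d\|),\qquad P_*W(r+d)=o(\|r\|+\|d\|).$$

The linear map $z\mapsto(A_*^Tz,P_*Wz)$ is injective. Indeed, a vector in its kernel satisfies $z=P_*z$, so $z^TWz=z^TP_*Wz=0$, and $z=0$ by H 4. Therefore $r+d=o(\|r\|+\|d\|)$. Both claims follow, because $\big|\|r\|-\|d\|\big|\le\|r+d\|$. ∎

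**Lemma 4:** For large $k$ in the subsequence, Step 4 is reached and accepts $\lambda_k=1$. Moreover, $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.

**Proof:** Write the trial point as $y=x+d^k=x+d+p$, where $p=-Q(x)^Tv$ and $v=\|d\|^\tau e+\tilde f^k$. By (12), $h(x+d)=O(\|d\|^2)$, so $v$ and $p$ are $O(\|d\|^2)$. Lemma 3 then gives

$$y-x^*=o(\|d\|)=o(\|r\|).\tag{13}$$

It remains to show that $y$ is accepted. Since $\|d^k\|/\|d\|\to1$ and $\delta>2$, (10) shows that Step 3 passes to Step 4.

*Feasibility.* Let $j\in I_*$. By (12), $D_j(x)\le f_j(x)^2=O(\|d\|^2)$, so (3) gives $g_j(x)^Tp=-v_j+O(\|d\|^4)$. Hence

$$f_j(y)=f_j(x+d)+g_j(x)^Tp+O(\|d\|^3)=-\|d\|^\tau+O(\|d\|^3).$$

As $2<\tau<3$, we get $h(y)<0$ and $h(y)=o(\|d\|^2)$. For $j\notin I_*$, $f_j(y)\to f_j(x^*)<0$. Thus $y\in R_+$.

*Decrease.* We compare both $F(y)$ and $F(x)$ with $F(x^*)=\ell(x^*)$, using $F=\ell-u^Th$. Since $\nabla\ell(x^*)=0$, (13) gives

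$$F(y)-F(x^*)=O(\|y-x^*\|^2)-u^Th(y)=o(\|d\|^2).\tag{14}$$

At $x$, Taylor's formula, the relation $\nabla\ell(x)=Wr+o(\|r\|)$ and Lemma 3 give

$$\ell(x)-\ell(x^*)=\tfrac12\nabla\ell(x)^Tr+o(\|r\|^2)=-\tfrac12\nabla\ell(x)^Td+o(\|d\|^2).$$

By (12), $-\nabla\ell(x)^Td=\rho-u^TA_k^Td=\rho+u^Th(x)$. Since $u^Th(x)\le0$, it follows that

$$F(x)-F(x^*)=\tfrac12\rho-\tfrac12u^Th(x)+o(\|d\|^2)\ge\tfrac12\rho+o(\|d\|^2).\tag{15}$$

Subtracting (14) from (15) and using (10), we find $F(x)-F(y)\ge(\frac12-o(1))\rho\ge\alpha\rho$. So (6) holds with $\lambda=1$, and $x^{k+1}=y$. ∎

**Theorem 2:** Suppose that H 1–H 3 hold, that Algorithm A generates an infinite sequence, and that H 4 and H 5 hold at one accumulation point $x^*$. Then $x^k\to x^*$. For all large $k$, Steps 5 and 6 are not used and $x^{k+1}=x^k+d^k$. Moreover,

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

**Proof:** There are $\gamma>0$ and $k_1$ such that

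$$k\ge k_1,\quad \|x^k-x^*\|\le\gamma\quad\Longrightarrow\quad\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|.$$

Otherwise we could select a subsequence tending to $x^*$ on which the last inequality always fails, contrary to Lemma 4. As $x^*$ is an accumulation point, some $k\ge k_1$ satisfies $\|x^k-x^*\|\le\gamma$. By induction, the error is at least halved at every later iteration, so $x^k\to x^*$. Lemma 4 now applies to the whole sequence and gives the remaining assertions. ∎
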